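\documentclass[12pt]{article}
\usepackage{amssymb, amsfonts, amsthm, amsmath}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\cC}{{\cal C}}\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}\newcommand{\cH}{{\cal H}}
\newcommand{\E}{{\mathbb E}}\newcommand{\N}{{\mathbb N}}
\renewcommand{\P}{{\mathbb P}}\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}\newcommand{\1}{{\mathbf 1}}
\newcommand{\bY}{{\mathbf Y}}\newcommand{\be}{{\mathbf e}}
\newcommand{\ba}{{\mathbf a}}\newcommand{\bs}{{\mathbf s}}
\newcommand{\V}{\operatorname{Var}}\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\ph}{\widehat{p}_{\overline{r},n}}
\newcommand{\tod}{\stackrel{\P_H}{\longrightarrow}}

\begin{document}

\title{Estimation of ordinal pattern probabilities in fractional Brownian motion beyond $H=3/4$}
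\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinn and Keller showed that symmetrized frequencies of ordinal patterns in fractional Brownian motion (fBm) are asymptotically normal if the Hurst parameter satisfies $H<\frac34$, and they asked whether this condition is necessary. For $H>\frac34$, the suitably scaled error is known to converge to a multiple of a Rosenblatt variable. This decides the question only where the multiple is non-zero.

We show that the condition is not necessary, and that for each pattern it is sharp up to finitely many values of $H$. Taken over all patterns, however, the exceptional values are dense in $]\frac34,1[$. For a dense set of $H\in\,]\frac34,\frac78[$, some pattern frequency is asymptotically normal at rate $\sqrt n$. For a dense set of $H\in\,]\frac78,1[$, some pattern frequency has a Hermite limit of order four. We also correct the Zero Crossing estimator, using only the changes between up and down, so that $H$ and all pattern probabilities are estimated at rate $\sqrt n$ with normal limits for every $H\in\,]0,1[$.
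\end{abstract}

\section{Introduction}

An ordinal pattern of order $d$ records how $d+1$ consecutive values of a time series are ranked. For fractional Brownian motion (fBm), the study of the probabilities of such patterns goes back to Bandt and Shiha \cite{BS}. For $d=2$ their estimation amounts to counting changes between up and down, which leads to the Zero Crossing (ZC) estimator of the Hurst parameter $H$ (see Ho and Sun \cite{HS} and Coeurjolly \cite{Co}).

Sinn and Keller \cite{SK08,SK11} proposed to average the frequency of a pattern with the frequencies of its reversals in space and time. Their main limit theorem states that this estimator, divided by its standard deviation after centering, is asymptotically normal for all patterns of order $d\geq2$ if $H<\frac34$. They left open whether $H<\frac34$ is necessary.

The closest later result is due to Betken et {\it al.} \cite{Be}. For $H>\frac34$, they proved that the error multiplied by $n^{2-2H}$ converges to a constant times a Rosenblatt variable. The constant is a weighted sum of second order Hermite coefficients. They evaluated it for $d\leq 2$, and for $d=2$ it is non-zero. For larger $d$ the terms of the sum may cancel, even though the Hermite rank is two, and then their theorem gives neither the rate nor the limit law. To our knowledge, it has remained undecided whether and how often this happens. Extensions to linear processes are given in \cite{BMS}.

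We answer the question for patterns of every order. In Sec.~\ref{laws} we obtain a non-degenerate limit law for each pattern and each $H\in\,]0,1[$ (Theorem \ref{limit}). The law is determined by the order to which the estimator reacts to a small linear drift. This drift rank is a version of the power rank of Ho and Hsing \cite{HH}, and the section mostly adapts known methods.

Sec.~\ref{exc} contains the main results. By Theorem \ref{finite}, the Rosenblatt term of a given pattern vanishes for at most finitely many $H>\frac34$. By Theorem \ref{dense}, every open subinterval of $]\frac34,1[$ contains a value at which it does vanish for some pattern, with a non-zero term of order four. Corollary \ref{answer} collects the consequences for asymptotic normality. We also exhibit a pattern of order $d=4$ which is asymptotically normal for some $H>\frac34$.

In Sec.~\ref{zc} we produce the cancellation on purpose. Theorem \ref{rootn} gives a $\sqrt n$ central limit theorem, without any restriction on $H\in\,]0,1[$, for an estimator computed from the same binary data as the ZC estimator. The usual way around the threshold $\frac34$ is to take second differences (see, e.g., Bardet and Surgailis \cite{BaS}). This is not available here, because ordinal patterns do not determine the signs of second differences.

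\section{Limit laws of the estimators}\label{laws}

\subsection{General functions of the increments}

Under $\P_H$, with $H\in\,]0,1[$, let $(X_k)_{k\in\Z}$ be standard fBm at integer times, and let $Y_k:=X_k-X_{k-1}$. We write $\tod$ for convergence in distribution and often omit the index $H$. The autocovariances of $(Y_k)$ are $\rho_H(k)=\frac12(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H})$. They equal $\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\lambda}f_H(\lambda)\,d\lambda$, where
\begin{equation}\label{spec}
f_H(\lambda)=\sin(\pi H)\,\Gamma(2H+1)\,|1-e^{i\lambda}|^2\sum_{j\in\Z}|\lambda+2\pi j|^{-2H-1}
\end{equation}
(see \cite{Beran}). For $H>\frac12$ one also has
\begin{equation}\label{rho}
\rho_H(k)=H(2H-1)\int_{-1}^1(1-|s|)\,|k+s|^{2H-2}\,ds.
\end{equation}
In this case $\rho_H$ is positive and decreasing on $\N$, and $\rho_H(k)\sim H(2H-1)k^{2H-2}$.

For $d\in\N$ put $\bY_k:=(Y_{k+1},\ldots,Y_{k+d})^T$ and $\bY:=\bY_0$. Let $\Sigma$ be the covariance matrix of $\bY$, let $\be:=(1,\ldots,1)^T$, and define
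\begin{equation}\label{JZ}
J:=\be^T\Sigma^{-1}\be,\quad w:=J^{-1/2}\Sigma^{-1}\be,\quad Z:=w^T\bY,\quad R:=(\bY^T\Sigma^{-1}\bY)^{1/2}.
\end{equation}
Thus $Z$ is the standardized best linear unbiased estimator of a drift. It is standard normal, and $\Cov(Z,Y_k)=J^{-1/2}$ for $1\leq k\leq d$. Since $\be^T\Sigma\be=d^{2H}$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{Jlow}
J\geq d^{2-2H}.
\end{equation}

\paragraph{Drift rank.} Let $F:\R^d\to\R$ satisfy $\E F(\bY)^2<\infty$, and put
\[
T_n(F):=\sum_{k=0}^{n-1}\big(F(\bY_k)-\E F(\bY)\big).
\]

\begin{defi}
Let $\Psi_F(t):=\E_HF(\bY+t\be)$ for $t\in\R$. The \textit{drift rank} of $F$ is the least $m\geq1$ with $\Psi_F^{(m)}(0)\neq0$. It is $\infty$ if there is no such $m$. \hfill$\square$
\end{defi}

Shifting the Gaussian density gives $\Psi_F(t)=\E\big(F(\bY)\exp(tJ^{1/2}Z-t^2J/2)\big)$. Hence $\Psi_F$ is entire and, with $\He_q$ the $q$-th monic Hermite polynomial,
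\begin{equation}\label{CM}
\Psi_F^{(q)}(0)=J^{q/2}\,\E\big(F(\bY)\He_q(Z)\big).
\end{equation}
For $d>1$ the drift rank can exceed the Hermite rank. This possibility is discussed in the appendix of \cite{BT}. The next lemma shows that the terms of lower order are then harmless. Its proof uses the projection method, as applied to linear processes by Wu \cite{Wu}.

\begin{lem}\label{clt}
If the drift rank $m$ of $F$ satisfies $2m(1-H)>1$, then $n^{-1}\V_HT_n(F)\to\sigma^2$ and $n^{-1/2}T_n(F)\tod N(0,\sigma^2)$ for some $\sigma^2\in[0,\infty[$.
\end{lem}
\begin{proof}
Write $Y_k=\int\chi_k\,dW$, where $W$ is a two-sided Brownian motion and
\[
\chi_k(s)={\rm const}\cdot\big((k-s)_+^{H-1/2}-(k-1-s)_+^{H-1/2}\big).
\]
Let $\cF_j$ be generated by the increments of $W$ up to time $j$, and let $P:=\E(\,\cdot\,|\cF_0)-\E(\,\cdot\,|\cF_{-1})$. The $\sigma$-field $\bigcap_j\cF_j$ is trivial. By Hannan's theorem (\cite{Ha}, see also \cite{DMV}), both assertions therefore follow from
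$\sum_{k\in\Z}\|PF(\bY_k)\|_2<\infty$.
The terms with $k<-d$ vanish, so we only consider large $k$.

The expansion into multiple Wiener integrals has the form
\[
F(\bY_k)-\E F(\bY)=\sum_{q\geq1}I_q(h_{q,k}),\qquad
h_{q,k}=\sum_{i\in\{1,\ldots,d\}^q}b_{q,i}\,\chi_{k+i_1}\otimes\cdots\otimes\chi_{k+i_q},
\]
with symmetric coefficients not depending on $k$. By (\ref{CM}), $\Psi_F^{(q)}(0)=q!\sum_ib_{q,i}$. The operator $P$ restricts a kernel to the set $\{\max_js_j\in\,]{-1},0]\}$. So the variables $PI_q(h_{q,k})$, $q\geq 1$, are orthogonal, and
\begin{equation}\label{proj}
\|PI_q(h_{q,k})\|_2^2\leq q\cdot q!\,\big\|h_{q,k}\1_{]-1,0]\times]-\infty,0]^{q-1}}\big\|_2^2 .
\end{equation}
Fix a finite integer $Q\leq m$ with $2Q(1-H)>1$.

On the span of $\chi_{k+1},\ldots,\chi_{k+d}$, the restrictions to $]{-1},0]$ and to $]{-\infty},0]$ have operator norms at most $Ck^{H-3/2}$ and $Ck^{H-1}$, respectively. Operator norms multiply under tensor products, so (\ref{proj}) is at most
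\[
q\,(Ck^{H-3/2})^2(Ck^{H-1})^{2q-2}\,\|I_q(h_{q,k})\|_2^2.
\]
For large $k$ the factor in front of the norm decreases in $q$. Hence all $q\geq Q$ together contribute $O(k^{-1/2-Q(1-H)})$ to $\|PF(\bY_k)\|_2$. This is summable.

For $q<Q$ one has $\sum_ib_{q,i}=0$. Substituting $\chi_{k+j}=\chi_k+(\chi_{k+j}-\chi_k)$ turns $h_{q,k}$ into a finite sum of tensor products, each having a difference $\chi_{k+j}-\chi_k$ among its factors. Such a difference has norm $O(k^{H-5/2})$ on $]{-1},0]$ and $O(k^{H-2})$ on $]{-\infty},0]$. By (\ref{proj}),
\[
\|PI_q(h_{q,k})\|_2=O\big(k^{H-5/2}+k^{H-3/2}k^{H-2}\big),
\]
which is summable as well.
\end{proof}

\paragraph{Positivity of the variance.} Suppose that $F(\bY)$ depends only on the rank order of $X_0,\ldots,X_d$. For $x_0,\ldots,x_{L-1}$ pairwise distinct, consider
\begin{equation}\label{inner}
\sum_{k=0}^{L-d-1}F(x_{k+1}-x_k,\ldots,x_{k+d}-x_{k+d-1}).
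\end{equation}
We call $F$ \textit{non-degenerate} if the difference between the largest and the smallest possible value of (\ref{inner}) is unbounded in $L$.

\begin{lem}\label{pos}
If $F$ is non-degenerate, then $\liminf_n n^{-1}\V_HT_n(F)>0$ for each $H\in\,]0,1[$.
\end{lem}
\begin{proof}
By (\ref{spec}), $f_H(\lambda)\geq\eta^2|1-e^{i\lambda}|^2$ for some $\eta>0$. We may thus assume that $Y_k=Y_k'+\eta(\xi_k-\xi_{k-1})$, where $Y'$ is stationary Gaussian and the $\xi_k$ are i.i.d.\ standard normal and independent of $Y'$. Choose $L$ such that two values of (\ref{inner}) differ by more than $2d(\max F-\min F)$. For a block $B$ of $L$ consecutive integers in $\{d,\ldots,n-1\}$ let
\[
\Delta_B:=\E\big(T_n(F)\,|\,Y',(\xi_k)_{k\in B}\big)-\E\big(T_n(F)\,|\,Y'\big).
\]
Only the windows $\{k,\ldots,k+d\}$ meeting $B$ contribute, so $\E\Delta_B^2$ depends neither on $B$ nor on $n$. Given $Y'$, the windows inside $B$ contribute (\ref{inner}) evaluated at $(X_k)_{k\in B}$, up to a constant, and every rank order of these values has positive probability. There are at most $2d$ other windows, and their contribution varies by at most $2d(\max F-\min F)$. Hence $\E\Delta_B^2>0$.

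For disjoint blocks, the $\Delta_B$ are projections of $T_n(F)$ onto mutually orthogonal subspaces. There are $\lfloor(n-d)/L\rfloor$ disjoint blocks, and Bessel's inequality completes the proof.
\end{proof}

\subsection{Specialization to ordinal patterns}

Let $S_d$ be the set of permutations of $\{0,\ldots,d\}$. As in \cite{SK08}, the values $x_0,\ldots,x_d$ have the pattern $r=(r_0,\ldots,r_d)$ if $x_{d-r_0}>\ldots>x_{d-r_d}$. Ties have probability zero and are ignored. The corresponding vectors of increments form an open convex cone $\cC_r\subset\R^d$, and $p_r(H):=\P_H(\bY\in\cC_r)>0$. We call $(0,\ldots,d)$ and $(d,\ldots,0)$ the \textit{monotone} patterns.

Let $\overline r$ consist of $r$, its spatial reversal $(r_d,\ldots,r_0)$, its time reversal $(d-r_0,\ldots,d-r_d)$, and the pattern obtained by both reversals. The estimator of Sinn and Keller is
\[
\ph:=\frac1n\sum_{k=0}^{n-1}F_r(\bY_k),\qquad F_r:=\frac1{\sharp\,\overline r}\sum_{s\in\overline r}\1_{\cC_s}.
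\]
From now on let $d\geq2$. We write $\Psi_r$ for $\Psi_{F_r}$ and $m_r(H)$ for the drift rank of $F_r$. The law of $\bY$ is invariant under a change of sign and under reversing the coordinates. Therefore
\[
\Psi_r(t)=\tfrac12\big(\P_H(\bY+t\be\in\cC_r)+\P_H(\bY-t\be\in\cC_r)\big).
\]
This function is even. It is not constant, since $0<\Psi_r(0)<\frac12$ while its limit at infinity is $0$ or $\frac12$. So $m_r(H)$ is finite and even. By (\ref{CM}),
\begin{equation}\label{cond}
\Psi_r^{(q)}(0)=J^{q/2}\,p_r(H)\,\E_H\big(\He_q(Z)\,|\,\bY\in\cC_r\big)\qquad\text{for even }q.
\end{equation}

We use two classical results on $\sum_{k=1}^n\He_m(Y_k)$, $m\geq 2$, divided by its standard deviation. If $2m(1-H)=1$, it converges in distribution to $N(0,1)$ (Breuer and Major \cite{BM}). If $2m(1-H)<1$, it converges to a non-Gaussian variable $\zeta_{m,H}$ in the $m$-th Wiener chaos, the standard Hermite variable of order $m$ (Dobrushin and Major \cite{DM}, Taqqu \cite{Ta}). For $m=2$ this is the Rosenblatt variable.

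\begin{theo}\label{limit}
Let $r\in S_d$ with $d\geq2$, and let $H\in\,]0,1[$. Put $m:=m_r(H)$, $D:=2m(1-H)$ and $A:=\frac2{m!}\big(\Psi_r^{(m)}(0)\big)^2\big(H(2H-1)\big)^m$. Then
\[
\V_H(\ph)\sim\begin{cases}
\sigma^2n^{-1}\ \text{ for some }\sigma^2>0&\text{if }D>1,\\
A\,n^{-1}\ln n&\text{if }D=1,\\
\frac{A}{(1-D)(2-D)}\,n^{-D}&\text{if }D<1,
\end{cases}
\]
and
\[
\frac{\ph-p_r(H)}{(\V_H(\ph))^{1/2}}\ \tod\ \begin{cases}
N(0,1)&\text{if }D\geq1,\\
\operatorname{sign}\big(\Psi_r^{(m)}(0)\big)\,\zeta_{m,H}&\text{if }D<1.
\end{cases}
\]
\end{theo}
\begin{proof}
The function $F_r$ is non-degenerate. Indeed, concatenating copies of $r$ makes (\ref{inner}) at least $\frac14\lfloor L/(d+1)\rfloor$. The value $0$ is attained by an alternating sequence if $r$ is monotone, and by an increasing sequence otherwise. So the case $D>1$ follows from Lemmas \ref{clt} and \ref{pos}.

Let $D\leq1$, choose an integer $Q$ with $2Q(1-H)>1$, and put
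\[
G(y):=F_r(y)-\sum_{q=m}^{Q-1}\frac{\Psi_r^{(q)}(0)}{q!}\He_q(y_1).
\]
Since $\E\He_q(Y_1+t)=t^q$, the drift rank of $G$ is at least $Q$. Thus $\V T_n(G)=O(n)$ by Lemma \ref{clt}. The variance of $\sum_{k=1}^n\He_q(Y_k)$ is $q!\sum_{|k|<n}(n-|k|)\rho_H(k)^q$. For $q=m$, this is asymptotically $2\,m!\,(H(2H-1))^m$ times $n\ln n$ if $D=1$, and times $n^{2-D}/((1-D)(2-D))$ if $D<1$. For $q>m$ it is of smaller order. So the term $q=m$ dominates $T_n(F_r)$ in $L^2$, and the quoted results apply.
\end{proof}

\section{Exceptional values of the Hurst parameter}\label{exc}

By Theorem \ref{limit}, the limit is normal for $H\leq\frac34$. For $H>\frac34$ it is a Rosenblatt law, unless $H$ belongs to
\[
\cE_r:=\big\{H\in\,]\tfrac34,1[\ :\ m_r(H)>2\big\}.
\]
Let $\P^*$ and $\E^*$ denote probability and expectation under $\P_H$ given $\bY\in\cC_r$. By (\ref{cond}),
\begin{equation}\label{crit}
\begin{aligned}
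m_r(H)>2\ &\Longleftrightarrow\ \E^*Z^2=1,\\
m_r(H)=4\ &\Longleftrightarrow\ \E^*Z^2=1\text{ and }\E^*Z^4\neq3.
\end{aligned}
\end{equation}
As $\cC_r$ is a cone, $R$ is independent of the event $\{\bY\in\cC_r\}$. Thus $R^2$ has the $\chi^2_d$ distribution under $\P^*$, too.

\subsection{Finiteness for a fixed pattern}

\begin{theo}\label{finite}
For every $r\in S_d$ with $d\geq2$, the set $\cE_r$ is finite.
\end{theo}
\begin{proof}
The number $\Psi_r''(0)$ is the integral of $(\be^T\Sigma^{-1}y)^2-J$ over $\cC_r$ with respect to the density of $\bY$. The entries of $\Sigma$ are entire functions of $H$. Near each point of $]0,1[$, the real part of $\Sigma^{-1}$ stays uniformly positive definite for complex $H$. Hence $H\mapsto\Psi_r''(0)$ is real analytic on $]0,1[$, and it suffices to show that it has no zeros near $1$.

Let $H\geq\frac34$, and let the constants $c,C>0$ depend on $d$ only. By (\ref{spec}), $f_H\geq c(1-H)$, so the eigenvalues of $\Sigma$ are at least $c(1-H)$. The entries of $\Sigma$ differ from $1$ by at most $C(1-H)$.

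Suppose that $r$ is not monotone. Then each $y\in\cC_r$ has coordinates of both signs, so $b^Ty=0$ for some probability vector $b$. The entries of $\be-\Sigma b$ are bounded by $C(1-H)$, and the Cauchy-Schwarz inequality yields
\[
(\be^T\Sigma^{-1}y)^2=\big((\be-\Sigma b)^T\Sigma^{-1}y\big)^2\leq C(1-H)\,y^T\Sigma^{-1}y.
\]
Since $J\geq1$, we get $\E^*Z^2\leq C(1-H)d$. By (\ref{cond}), $\Psi_r''(0)<0$ for all $H$ near $1$.

Finally, $\sum_{r\in S_d}\Psi_r\equiv1$, and the two monotone patterns have the same function $\Psi_r$. So for these, $\Psi_r''(0)>0$ for all $H$ near $1$.
\end{proof}

\subsection{Weights of the drift estimator}

To construct exceptional values we must control $Z$ on cones of very small probability. This requires pointwise bounds on the weights $w=(w_1,\ldots,w_d)^T$ in (\ref{JZ}). Put $w_j:=0$ for all other $j\in\Z$, and let $\mu_j:=\min\{j,d+1-j\}$. In this subsection and the next, $\cH\subset\,]\frac12,1[$ is a compact interval, and $c,C$ are positive constants which depend only on $\cH$ and may change from line to line.

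\begin{lem}\label{weights}
For all $H\in\cH$, all $d\geq d_0(\cH)$ and $1\leq j\leq d$ the following holds.
\begin{itemize}
\item[\rm(a)] $|w_j|\leq C\mu_j^{-H}$ and $|w_{j+1}-w_j|\leq C\mu_j^{-1-H}$.
\item[\rm(b)] $\sum_{k=0}^d|w_{k+1}-w_k|\leq Cd^{-1/6}$.
\item[\rm(c)] $w_j\geq c\,d^{-H}$ if $\mu_j\geq d/7$.
\end{itemize}
\end{lem}
\begin{proof}
The periodic function $f=f_H$ is smooth outside $2\pi\Z$. By (\ref{spec}), on $[-\pi,\pi]$ it equals $|\lambda|^{1-2H}\big(B_1(\lambda)+|\lambda|^{2H+1}B_2(\lambda)\big)$, where $B_1,B_2$ are positive and smooth in $(\lambda,H)$. Consequently,
\begin{equation}\label{symbol}
f\geq c,\qquad|\lambda f'|\leq Cf,\qquad|(1/f)^{(l)}|\leq C|\lambda|^{2H-1-l}\quad(0\leq l\leq3).
\end{equation}
Let $u_k:=\Cov(Z,Y_k)=\sum_j\rho(k-j)w_j$ for $k\in\Z$. Recall that $u_k=J^{-1/2}$ for $1\leq k\leq d$.

(a) The Fourier coefficients $\kappa(k)$ of $1/f$ satisfy
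\[
|\kappa(k)|\leq C|k|^{-2H},\qquad|\kappa(k+1)-\kappa(k)|\leq C|k|^{-2H-1}\qquad(k\neq0).
\]
To see this, split the Fourier integrals of $1/f$ and $(e^{i\lambda}-1)/f$ by a smooth cutoff at $|\lambda|\approx1/|k|$. Using (\ref{symbol}), bound the inner part directly and integrate the outer part by parts three times.

The convolution of $\kappa$ and $\rho$ is the unit mass at $0$. Also $\sum_k\kappa(k)=0$, because $1/f$ vanishes at $0$. Hence
\begin{equation}\label{outside}
w_j=\sum_{k\notin\{1,\ldots,d\}}\kappa(j-k)\,(u_k-J^{-1/2})\qquad(j\in\Z).
\end{equation}
Let $\gamma\in\{2H,2H+1\}$, and let $(\theta_k)$ be supported on $\{|k-j|\geq\mu_j\}$ with $|\theta_k|\leq|k-j|^{-\gamma}$. As $\rho>0$, one has $\|\sum_{k\in B}\theta_kY_k\|_2\leq(\sharp B)^H\max_B|\theta_k|$ for each interval $B$. Summing over dyadic intervals gives
\[
\Big|\sum_k\theta_ku_k\Big|\leq\Big\|\sum_k\theta_kY_k\Big\|_2\leq C\mu_j^{H-\gamma}.
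\]
By (\ref{Jlow}), also $J^{-1/2}\sum_k|\theta_k|\leq Cd^{H-1}\mu_j^{1-\gamma}\leq C\mu_j^{H-\gamma}$. Applying these bounds to (\ref{outside}) and to its difference in $j$ proves (a).

(b) We use a discrete identity of Pohozaev type. Let $U:=\sum_k(w_k-w_{k-1})Y_k$. Then $\Cov(U,Y_k)=u_k-u_{k-1}$, which vanishes for $2\leq k\leq d$. So $\V U=w_1(u_1-u_0)+w_d(u_d-u_{d+1})$. With $\psi(k):=\rho(k+1)-\rho(k-1)$ it follows that
\begin{align*}
-\frac{d-1}2\,\V U&=\sum_{k=1}^d\Big(k-\frac{d+1}2\Big)w_k(u_{k+1}-u_{k-1})\\
&=\frac12\sum_{j,k}w_jw_k\,(k-j)\,\psi(k-j).
\end{align*}
In the first sum only $k=1$ and $k=d$ contribute. The second equality holds by symmetrization, because $\psi$ is odd.

The periodic function $f(\lambda)\sin\lambda$ is absolutely continuous, and the numbers $k\psi(k)$ are the Fourier coefficients of $-2(f(\lambda)\sin\lambda)'$. By (\ref{symbol}), this derivative is at most $Cf$ in modulus. So the double sum is at most $C\V Z=C$ in modulus. As $f\geq c$, we obtain
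\[
\sum_k(w_k-w_{k-1})^2\leq C\V U\leq C/d.
\]
Now bound $|w_{k+1}-w_k|$ by $Cd^{-1/2}$ if $\mu_k\leq d^{1/3}$, and by $C\mu_k^{-3/2}$, using (a), otherwise.

(c) Suppose not. Then there are sequences $d\to\infty$, $H_d\to H\in\cH$ and $j_d$ with $j_d/d\to t_0\in\,]0,1[$ and $\limsup d^{H_d}w_{j_d}\leq0$. Put $\omega_d(s):=d^{H_d}w_{\lceil sd\rceil}$ for $s\in\,]0,1[$. By (a), these functions are dominated by the integrable function $C\min\{s,1-s\}^{-\max\cH}$. By (a) and the Arzel\`a-Ascoli theorem, a subsequence converges locally uniformly to a continuous function $\omega$, and $\omega(t_0)\leq0$. Moreover, $\int\omega_d=d^{H_d-1}J^{1/2}\geq1$ by (\ref{Jlow}).

For $t\in\,]0,1[$, the equation $u_{\lceil td\rceil}=J^{-1/2}$ reads
\[
\int_0^1d^{2-2H_d}\rho_{H_d}(\lceil td\rceil-\lceil sd\rceil)\,\omega_d(s)\,ds=\Big(\int_0^1\omega_d\Big)^{-1}.
\]
By (\ref{rho}), the kernel is at most $C|t-s|^{2\min\cH-2}$ and tends to $H(2H-1)|t-s|^{2H-2}$ for $s\neq t$. By dominated convergence, $\int_0^1|t-s|^{2H-2}\omega(s)\,ds$ is a positive constant on $]0,1[$. The same is true with $(s(1-s))^{1/2-H}$ in place of $\omega(s)$ (see \cite{NVV}). So for some $b>0$, the integrable function $\nu(s):=\omega(s)-b\,(s(1-s))^{1/2-H}$ satisfies $\int_0^1|t-s|^{2H-2}\nu(s)\,ds=0$ on $]0,1[$.

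Up to a positive constant, $|t-s|^{2H-2}$ equals
\[
(st)^{H-1/2}\int_0^{\min\{s,t\}}v^{1-2H}(s-v)^{H-3/2}(t-v)^{H-3/2}\,dv
\]
(see \cite{Nu}, Sec.~5.1.3). By Fubini's theorem, the function
\[
\nu_1(v):=v^{1-2H}\int_v^1(s-v)^{H-3/2}s^{H-1/2}\nu(s)\,ds
\]
is integrable and satisfies $\int_0^t(t-v)^{H-3/2}\nu_1(v)\,dv=0$ for all $t\in\,]0,1[$. Fractional integration is injective on $L^1$. Hence $\nu_1=0$, and for the same reason $\nu=0$. This contradicts $\omega(t_0)\leq0$.
\end{proof}

\subsection{Density over all patterns}

\paragraph{Zigzag patterns.} We consider paths which alternate between low values at even times and high values at odd times. In their middle third they rise, at a speed of about $1/K$ times the size of an increment. A drift becomes visible in $d$ increments when its size reaches about $d^{H-1}$. The choice of $K$ will therefore fix the value of $H$ near which $\E^*Z^2$ passes through $1$.

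Let $N,K\in\N$ with $K\leq N/2$, and let $d:=6N+1$. The pattern $r(N,K)\in S_d$ is defined by the following list of the times $0,\ldots,d$ in the order of increasing values. The list has five stages, and the last column is explained below.

\begin{center}
\begin{tabular}{cll}
stage&times $j$, in this order&interval belonging to $j$\\\hline
1&$2N,\,2N-2,\ldots,0$&$[\max\{j,1\},\,2N+1]$\\
2&$1,\,3,\ldots,2N-2K-1$&$[j+2,\,2N+1]$\\
3&$l$ followed by $l-2K-1$,&$[j-2K-1,\,j+1]$ for even $j$\\
&for $l=2N+2,\,2N+4,\ldots,4N$&$[j+2,\,j+2K+2]$ for odd $j$\\
4&$4N+2,\,4N+4,\ldots,6N$&$[4N-2K+1,\,j+1]$\\
5&$6N+1,\,6N-1,\ldots,4N-2K+1$&$[4N-2K+1,\,j-1]$
\end{tabular}
\end{center}

For $1\leq i\leq d$, consider the path which is $0$ at the first $i$ times of the list and $1$ at the other times. Let $\ba_i\in\R^d$ be its vector of increments. On the event $\{\bY\in\cC_r\}$ with $r=r(N,K)$ one has
\begin{equation}\label{gaps}
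\bY=\sum_{i=1}^dg_i\ba_i,
\end{equation}
where $g_i$ is the gap between the $i$-th and the $(i+1)$-th smallest of $X_0,\ldots,X_d$. This is a linear bijection between $]0,\infty[^d$ and $\cC_r$.

Each odd time is listed after its neighbours. Hence $\ba_i$ agrees with $\bs:=(1,-1,1,\ldots,1)^T$ on a set $I_i$ and vanishes elsewhere. This set consists of those $k$ for which exactly one of $k-1$ and $k$ is among the first $i$ times. If $j$ is the $i$-th time of the list, then $I_i$ is the integer interval in the last column. From the table one reads off:
\begin{itemize}
\item[(I1)] Each $I_i$ meets $[2N,4N+1]$. So if $\sharp I_i\leq N$, then $\mu_k\geq N\geq d/7$ for all $k\in I_i$.
\item[(I2)] If $\sharp I_i$ is odd, then $\min I_i$ is odd and $\sharp I_i\geq2K+1$.
\item[(I3)] Stage 3 gives $2N$ intervals, of lengths $2K+1$ and $2K+3$. No integer lies in more than $2K+3$ of them.
\end{itemize}

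\begin{lem}\label{zigzag}
Let $N\to\infty$ and $K=K(N)=o(N)$. Put $r:=r(N,K)$ and $\Lambda:=N^{1-H}/K$. For all large $N$ and all $H\in\cH$,
\begin{equation}\label{upper}
-CN^{-1/6}\frac R{\sqrt d}\ \leq\ Z\ \leq\ C\big(\Lambda+N^{-1/6}\big)\frac R{\sqrt d}\qquad\P^*\text{-a.s.}
\end{equation}
and
\begin{equation}\label{lower}
\E^*Z\geq c\Lambda-CN^{-1/6}.
\end{equation}
\end{lem}
\begin{proof}
Since $(d-k)\rho(k)$ is positive and decreasing for $1\le k<d$, one has $\bs^T\Sigma\bs=d+2\sum_{k=1}^{d-1}(-1)^k(d-k)\rho(k)\leq d$. Thus (\ref{gaps}) gives
\begin{equation}\label{coarea}
\sum_{i=1}^dg_i\,\sharp I_i=\bs^T\bY\leq\sqrt d\,R.
\end{equation}
Moreover, $Z=\sum_ig_i\,w^T\ba_i$. Let $\epsilon\in\,]0,1]$, to be fixed below. We distinguish three kinds of indices.

First, let $\sharp I_i\leq\epsilon N$ be odd. By (I2), $w^T\ba_i$ is $w_{\min I_i}$ plus at most $\epsilon N$ differences of neighbouring weights. By (I1) and Lemma \ref{weights}, the first term lies between $cN^{-H}$ and $CN^{-H}$, and the differences sum to at most $C\epsilon N^{-H}$ in modulus. We fix $\epsilon=\epsilon(\cH)$ so small that, with new constants,
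\begin{equation}\label{first}
cN^{-H}\leq w^T\ba_i\leq CN^{-H}.
\end{equation}
Second, let $\sharp I_i\leq\epsilon N$ be even. Then only differences occur, and $|w^T\ba_i|\leq CN^{-1-H}\,\sharp I_i$. Third, let $\sharp I_i>\epsilon N$. The partial sums of $\ba_i$ lie in $[-1,1]$. Summation by parts and Lemma \ref{weights}\,(b) give $|w^T\ba_i|\leq CN^{-1/6}\leq CN^{-7/6}\,\sharp I_i$.

Write $Z=Z_1+Z_2$, where $Z_1$ collects the indices of the first kind. By (\ref{coarea}), (\ref{first}) and (I2),
\[
0\leq Z_1\leq CN^{-H}K^{-1}\sqrt d\,R,\qquad|Z_2|\leq CN^{-7/6}\sqrt d\,R.
\]
This proves (\ref{upper}). As $\E^*R\leq\sqrt d$, it also shows $\E^*|Z_2|\leq CN^{-1/6}$.

It remains to bound $\E^*Z_1$ from below. Let $M$ be the set of the $2N$ indices of stage 3. For large $N$ they are of the first kind. Under $\P^*$, the vector of gaps has a density proportional to $\exp(-\frac12y^T\Sigma^{-1}y)$ on $]0,\infty[^d$, where $y=\sum_ig_i\ba_i$. Integration by parts in $g_i$ gives, for $\delta>0$,
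\[
\P^*(g_i<\delta)=\E^*\big(\min\{g_i,\delta\}\,\ba_i^T\Sigma^{-1}\bY\big)\leq\delta\,\E^*\big|\ba_i^T\Sigma^{-1}\bY\big|.
\]
The eigenvalues of $\Sigma$ are at least $c$ by (\ref{symbol}), so the Euclidean norm of $\Sigma^{-1}\bY$ is at most $CR$. By (I3),
\[
\sum_{i\in M}\big|\ba_i^T\Sigma^{-1}\bY\big|\leq(2K+3)\sum_{k=1}^d\big|(\Sigma^{-1}\bY)_k\big|\leq CK\sqrt d\,R.
\]
Hence $\sum_{i\in M}\P^*(g_i<\delta)\leq C\delta KN$. This is at most $N$ if $\delta=c/K$ with $c$ small enough, and then $\sum_{i\in M}\E^*g_i\geq\delta N$. With (\ref{first}) we obtain $\E^*Z_1\geq c\Lambda$.
\end{proof}

\begin{theo}\label{dense}
Let $\frac12<H'<H''<1$. For every sufficiently large $N$ there are a pattern $r\in S_{6N+1}$ and a value $H\in\,]H',H''[$ such that $m_r(H)=4$.
\end{theo}
\begin{proof}
Take $\cH:=[H',H'']$, $K:=\lceil N^{1-(H'+H'')/2}\rceil$ and $r:=r(N,K)$. For $H=H'$ one has $\Lambda\to\infty$, so $\E^*Z^2\to\infty$ by (\ref{lower}). For $H=H''$ one has $\Lambda\to0$, so $\E^*Z^2\to0$ by (\ref{upper}). By continuity in $H$, for each large $N$ there is an $H_N\in\,]H',H''[$ at which $\E^*Z^2=1$.

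From now on let $H=H_N$. In view of (\ref{crit}), it suffices to show $\limsup_N\E^*Z^4<3$. Since $\E^*Z\leq1$, (\ref{lower}) shows that $\Lambda$ stays bounded. The variables $R/\sqrt d$ tend to $1$ in probability and have bounded moments of each order. By (\ref{upper}), every subsequence thus has a further subsequence along which the law of $Z$ under $\P^*$ converges, with all moments, to a law $\nu$ on a bounded interval $[0,L]$. The second moment of $\nu$ is $1$. We show that its fourth moment is less than $3$.

Let $\phi$ be the standard normal density. The Gaussian vector ${\bf V}:=\bY-J^{-1/2}Z\be$ is independent of $Z$ under $\P_H$. So under $\P^*$, the variable $Z$ has the density $h_N\phi$ with
\[
h_N(z)=\P_H({\bf V}+J^{-1/2}z\be\in\cC_r)/p_r(H).
\]
As $\cC_r$ is convex, $h_N$ is log-concave by Pr\'ekopa's theorem \cite{Pr}. A weak limit of laws on $\R$ with log-concave densities is either a point mass or has a log-concave density \cite{Bo}. In the second case the densities converge almost everywhere (\cite{CS}, Proposition 2).

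If $\nu$ is a point mass, its fourth moment is $1$. Otherwise $\nu$ has a density $h\phi$, where $h$ is log-concave and vanishes outside $[0,L]$. The set $\{h>2\}$ is then a non-empty interval, with endpoints $0\leq z_1\leq z_2\leq L$, say. The function $(h(z)-2)(z^2-z_1^2)(z^2-z_2^2)$ is non-positive for $z\geq0$ and negative for $z>L$. The densities $h\phi$ and $2\phi$ on $[0,\infty[$ have the same mass and the same second moment. Therefore
\[
\int z^4\,d\nu-3=\int_0^\infty(h(z)-2)(z^2-z_1^2)(z^2-z_2^2)\,\phi(z)\,dz<0.\qedhere
\]
\end{proof}

For $m=4$, the condition $2m(1-H)>1$ means $H<\frac78$. Theorems \ref{limit}, \ref{finite} and \ref{dense} thus give the following answer to the question of Sinn and Keller.

\begin{cor}\label{answer}
\begin{itemize}
\item[\rm(i)] For each pattern $r$ of order $d\geq2$, the standardized estimator $\ph$ is asymptotically normal for all $H\leq\frac34$. For all but finitely many $H\in\,]\frac34,1[$, its limit is $\zeta_{2,H}$ or $-\zeta_{2,H}$.
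\item[\rm(ii)] The set of those $H\in\,]\frac34,\frac78[$ for which $\sqrt n\,(\ph-p_r(H))$ has a non-degenerate normal limit for some pattern $r$ is countable and dense in $]\frac34,\frac78[$.
\item[\rm(iii)] The set of those $H\in\,]\frac78,1[$ for which $n^{4-4H}(\ph-p_r(H))$ converges in distribution to a non-zero multiple of $\zeta_{4,H}$ for some pattern $r$ is countable and dense in $]\frac78,1[$.
\end{itemize}
\end{cor}

We do not know whether $m_r(H)\geq6$ can occur. If it cannot, then $\frac78$ is the supremum of those $H$ for which some $\ph$ is asymptotically normal.

\subsection{An ordinal pattern of order \textit{d}=4}

For $d=2$ the set $\cE_r$ is empty, by the calculations in \cite{Be}. The following example, which is not used elsewhere, shows that exceptional values do not require long patterns.

Let $r=(0,1,3,2,4)$, that is, $X_0<X_2<X_1<X_3<X_4$. The standardized gaps are
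\[
(G_1,\ldots,G_4)=\big(2^{-H}(Y_1+Y_2),\,-Y_2,\,2^{-H}(Y_2+Y_3),\,Y_4\big),
\]
and a drift $t$ shifts them by $tb$ with $b=(2^{1-H},-1,2^{1-H},1)$. Let $\varrho_{ij}$ be the correlation of $G_i$ and $G_j$. For $i\ne j$, let $\vartheta_{ij}$ be $\frac\pi2$ plus the arcsine of the partial correlation of the two other gaps given $G_i$ and $G_j$.

By the formula for bivariate orthant probabilities (see \cite{Pl}), the mixed second derivatives of $\Phi(x):=\P(G_i+x_i>0\text{ for all }i)$ at $x=0$ are $\Phi_{ij}=\vartheta_{ij}/\big(4\pi^2(1-\varrho_{ij}^2)^{1/2}\big)$. The density $\varphi$ of $(G_1,\ldots,G_4)$ satisfies $\sum_j\varrho_{ij}\partial_j\varphi=0$ on $\{x_i=0\}$, whence $\Phi_{ii}=-\sum_{j\neq i}\varrho_{ij}\Phi_{ij}$. Consequently,
\[
4\pi^2\,\Psi_r''(0)=\sum_{i<j}t_{ij}\vartheta_{ij},\qquad t_{ij}:=\frac{2b_ib_j-\varrho_{ij}(b_i^2+b_j^2)}{(1-\varrho_{ij}^2)^{1/2}}.
\]
These elementary expressions have the following rounded values.

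\begin{center}
\begin{tabular}{llrrrrrr}
&$ij$&$12$&$13$&$14$&$23$&$24$&$34$\\\hline
$H=3/4$&$t_{ij}$&$-0.644$&$1.089$&$1.754$&$-0.644$&$-1.517$&$1.529$\\
&$\vartheta_{ij}$&$1.913$&$1.740$&$0.912$&$1.657$&$1.653$&$0.925$\\\hline
$H=7/8$&$t_{ij}$&$-0.435$&$0.632$&$1.126$&$-0.435$&$-1.069$&$0.954$\\
&$\vartheta_{ij}$&$2.072$&$1.823$&$0.877$&$1.706$&$1.654$&$0.902$\\\hline
\end{tabular}
\end{center}

To two decimals, the sum is $0.10$ for $H=\frac34$ and $-0.41$ for $H=\frac78$. So it vanishes at some $H\in\,]\frac34,\frac78[$, and there $\ph$ is asymptotically normal at rate $\sqrt n$.

\section{A corrected ZC estimator}\label{zc}

Let $C_k:=\1_{\{Y_{k+1}Y_{k+2}<0\}}$ indicate a change between up and down, and suppose that only $C_0,\ldots,C_{n-1}$ are observed. One has $Y_kY_{k+l}<0$ iff $C_{k-1}+\ldots+C_{k+l-2}$ is odd. Hence the data determine
\[
\widehat c_{l,n}:=\frac1n\sum_{k=1}^{n+1-l}\1_{\{Y_kY_{k+l}<0\}}\qquad(l\in\N).
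\]
By ergodicity, $\widehat c_{l,n}$ converges $\P_H$-a.s.\ to $c_l(H):=\frac1\pi\arccos\rho_H(l)$. The ZC estimator $\widehat H_n$ solves $c_1(h)=\widehat c_{1,n}$, with truncation at $0$. It is strongly consistent \cite{SK08}, but for $H>\frac34$ its rate is only $n^{2-2H}$ \cite{Be}. We combine several lags in order to raise the drift rank.

\paragraph{Choice of the weights.} Let $\tau_l(H):=\big((1-\rho_H(l))/(1+\rho_H(l))\big)^{1/2}$. Differentiating the bivariate normal distribution function with respect to the correlation \cite{Pl}, and substituting $x^2=(1-v)/(1+v)$, gives Owen's integral \cite{Ow}:
\begin{align}
\P_H\big((Y_1+t)(Y_{1+l}+t)<0\big)&=\frac1\pi\int_{\rho_H(l)}^1\frac{e^{-t^2/(1+v)}}{\sqrt{1-v^2}}\,dv\nonumber\\
&=\frac2\pi\int_0^{\tau_l(H)}\frac{e^{-t^2(1+x^2)/2}}{1+x^2}\,dx.\label{owen}
\end{align}
This is even in $t$. For $j\geq1$, its coefficient of $t^{2j}$ is a linear combination of $\tau_l,\tau_l^3,\ldots,\tau_l^{2j-1}$, with factors depending neither on $l$ nor on $H$.

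\begin{lem}\label{lags}
There are smooth functions $a_l:\ ]0,1[\,\to\R$, $l\in\N$, only finitely many of which are non-zero on any compact set, such that for all $H\in\,]0,1[$
\begin{gather}
\sum_la_l(H)\,c_l'(H)=1,\label{norm}\\
\sum_la_l(H)\,\tau_l(H)^{2j-1}=0\quad\text{for all }j\in\N\text{ with }4j(1-H)\leq1.\label{kill}
\end{gather}
\end{lem}
\begin{proof}
The conditions are preserved under convex combinations. By a locally finite partition of unity, it therefore suffices to find a smooth solution with finitely many lags near each $H_0$. On $]0,\frac34[$, condition (\ref{kill}) is void, and we take $a_1=1/c_1'$ and $a_l=0$ for $l>1$.

Let $H_0\geq\frac34$ and $M:=\lfloor1/(4-4H_0)\rfloor$. Near $H_0$, only $j\leq M$ occur in (\ref{kill}). We claim that at $H_0$ the $M+1$ sequences $(c_l')_l,(\tau_l)_l,(\tau_l^3)_l,\ldots,(\tau_l^{2M-1})_l$ are linearly independent. Suppose that $\gamma c_l'=q(\tau_l)$ for all $l$, with $\gamma\in\R$ and a polynomial $q$. By (\ref{rho}), as $l\to\infty$,
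\[
c_l'\sim-\tfrac2\pi\,\rho(l)\ln l\to0,\qquad1-\tau_l\sim\rho(l).
\]
So $q(1)=0$ and $q(\tau_l)=O(\rho(l))$, which forces $\gamma=0$. Then $q$ has infinitely many zeros, and $q=0$.

By the claim, there are $M+1$ lags for which the square matrix formed by these sequences is invertible at $H_0$, and hence near $H_0$. Its inverse is smooth in $H$ and yields the required solution.
\end{proof}

For instance, if $\frac34\leq H<\frac78$, then (\ref{kill}) is a single equation, which is satisfied by the combination $\widehat c_{1,n}/\tau_1(H)-\widehat c_{2,n}/\tau_2(H)$.

\paragraph{Asymptotic normality.} Fix functions $a_l$ as in Lemma \ref{lags}, and define
\[
\Gamma_n(h):=\sum_la_l(h)\big(\widehat c_{l,n}-c_l(h)\big)\qquad(0<h<1).
\]
Let $\widetilde H_n$ be the zero of $\Gamma_n$ in $[\frac1n,1-\frac1n]$ closest to $\widehat H_n$. In case of a tie take the smaller one, and put $\widetilde H_n:=\frac12$ if there is no zero. The definition requires no prior bound on $H$. Like $\widehat H_n$, the estimator is invariant under strictly monotonic transformations of the process.

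\begin{theo}\label{rootn}
For every $H\in\,]0,1[$ one has $\widetilde H_n\to H$ $\P_H$-a.s., and there is an $s_H^2\in\,]0,\infty[$ such that
\[
\sqrt n\,(\widetilde H_n-H)\ \tod\ N(0,s_H^2).
\]
Moreover, for every ordinal pattern $r$ of any order,
\[
\sqrt n\,\big(p_r(\widetilde H_n)-p_r(H)\big)\ \tod\ N\big(0,\,p_r'(H)^2s_H^2\big),
\]
where the limit is the point mass at $0$ if $p_r'(H)=0$.
\end{theo}
\begin{proof}
Let $F(y):=\sum_la_l(H)\1_{\{y_1y_{1+l}<0\}}$, which is a function of finitely many increments. By (\ref{owen}) and (\ref{kill}), its drift rank $m$ satisfies $2m(1-H)>1$.

The function $F$ is non-degenerate. To see this, choose the signs of the increments in (\ref{inner}) from a stationary symmetric Markov chain with lag-one correlation $\theta\in\,]0,1[$. Each summand then has the mean $\frac12\sum_la_l(H)(1-\theta^l)$. This is not constant in $\theta$, because some $a_l(H)$ is non-zero. So the range of (\ref{inner}) grows linearly in $L$.

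Since $\Gamma_n(H)=n^{-1}T_n(F)+O(n^{-1})$, Lemmas \ref{clt} and \ref{pos} give
\begin{equation}\label{score}
\sqrt n\,\Gamma_n(H)\ \tod\ N(0,s_H^2)\qquad\text{with }0<s_H^2<\infty.
\end{equation}
Put $\Gamma(h):=\sum_la_l(h)(c_l(H)-c_l(h))$. Then $\Gamma(H)=0$, and $\Gamma'(H)=-1$ by (\ref{norm}). Choose a compact interval $U\subset\,]0,1[$ centered at $H$ on which $\Gamma'<-\frac12$. Only finitely many lags occur on $U$, so almost surely $\Gamma_n\to\Gamma$ and $\Gamma_n'\to\Gamma'$ uniformly on $U$. Thus $\Gamma_n$ eventually has exactly one zero in $U$, and this zero tends to $H$. As $\widehat H_n\to H$, it eventually equals $\widetilde H_n$.

By the mean value theorem, $\widetilde H_n-H=(1+o(1))\,\Gamma_n(H)$ almost surely, and (\ref{score}) yields the first limit. The second follows by the Delta method, since $p_r$ is real analytic by the argument used for Theorem \ref{finite}.
\end{proof}

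Note that the rate $\sqrt n$ for estimating $H$ is optimal in the local minimax sense, even if the increments themselves are observed, because that model is locally asymptotically normal at this rate \cite{CGLL}. We make no claim that the variance $s_H^2$ is minimal.

\begin{thebibliography}{99}

\bibitem{BT} Bai,~S. and Taqqu,~M.~S., How the instability of ranks under long memory affects large-sample inference. \textit{Statist. Sci.} 33 (2018), 96-116.

\bibitem{BS} Bandt,~C. and Shiha,~F., Order patterns in time series. \textit{J. Time Ser. Anal.} 28 (2007), 646-65.

\bibitem{BaS} Bardet,~J.-M. and Surgailis,~D., Measuring the roughness of random paths by increment ratios. \textit{Bernoulli} 17 (2011), 749-80.

\bibitem{Beran} Beran,~J., \textit{Statistics for Long-Memory Processes}. London: Chapman and Hall (1994).

\bibitem{Be} Betken,~A., Buchsteiner,~J., Dehling,~H., M\"unker,~I., Schnurr,~A. and Woerner,~J.~H.~C., Ordinal patterns in long-range dependent time series. \textit{Scand. J. Statist.} 48 (2021), 969-1000. arXiv:1905.11033.

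\bibitem{BMS} Betken,~A., Micali,~G. and Schmidt-Hieber,~J., Ordinal patterns based change points detection. arXiv:2502.03099 (2025).

\bibitem{Bo} Borell,~C., Convex measures on locally convex spaces. \textit{Ark. Mat.} 12 (1974), 239-52.

\bibitem{BM} Breuer,~P. and Major,~P., Central limit theorems for non-linear functionals of Gaussian fields. \textit{J. Multivariate Anal.} 13 (1983), 425-41.

\bibitem{Co} Coeurjolly,~J.~F., Simulation and identification of the fractional Brownian motion: A bibliographical and comparative study. \textit{J. Stat. Software} 5 (2000).

\bibitem{CGLL} Cohen,~S., Gamboa,~F., Lacaux,~C. and Loubes,~J.-M., LAN property for some fractional type Brownian motion. \textit{ALEA} 10 (2013), 91-106.

\bibitem{CS} Cule,~M. and Samworth,~R., Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \textit{Electron. J. Statist.} 4 (2010), 254-70.

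\bibitem{DMV} Dedecker,~J., Merlev\`ede,~F. and Voln\'y,~D., On the weak invariance principle for non-adapted sequences under projective criteria. \textit{J. Theoret. Probab.} 20 (2007), 971-1004.

\bibitem{DM} Dobrushin,~R.~L. and Major,~P., Non-central limit theorems for non-linear functionals of Gaussian fields. \textit{Z. Wahrsch. Verw. Gebiete} 50 (1979), 27-52.

\bibitem{Ha} Hannan,~E.~J., The central limit theorem for time series regression. \textit{Stochastic Process. Appl.} 9 (1979), 281-89.

\bibitem{HH} Ho,~H.-C. and Hsing,~T., Limit theorems for functionals of moving averages. \textit{Ann. Probab.} 25 (1997), 1636-69.

\bibitem{HS} Ho,~H.-C. and Sun,~T.~C., A central limit theorem for non-instantaneous filters of a stationary Gaussian process. \textit{J. Multivariate Anal.} 22 (1987), 144-55.

\bibitem{NVV} Norros,~I., Valkeila,~E. and Virtamo,~J., An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. \textit{Bernoulli} 5 (1999), 571-87.

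\bibitem{Nu} Nualart,~D., \textit{The Malliavin Calculus and Related Topics, Second Edition}. Berlin: Springer-Verlag (2006).

\bibitem{Ow} Owen,~D.~B., Tables for computing bivariate normal probabilities. \textit{Ann. Math. Statist.} 27 (1956), 1075-90.

\bibitem{Pl} Plackett,~R.~L., A reduction formula for normal multivariate integrals. \textit{Biometrika} 41 (1954), 351-60.

\bibitem{Pr} Pr\'ekopa,~A., On logarithmic concave measures and functions. \textit{Acta Sci. Math. (Szeged)} 34 (1973), 335-43.

\bibitem{SK08} Sinn,~M. and Keller,~K., Estimation of ordinal pattern probabilities in fractional Brownian motion. arXiv:0801.1598 (2008).

\bibitem{SK11} Sinn,~M. and Keller,~K., Estimation of ordinal pattern probabilities in Gaussian processes with stationary increments. \textit{Comput. Statist. Data Anal.} 55 (2011), 1781-90.

\bibitem{Ta} Taqqu,~M.~S., Convergence of integrated processes of arbitrary Hermite rank. \textit{Z. Wahrsch. Verw. Gebiete} 50 (1979), 53-83.

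\bibitem{Wu} Wu,~W.~B., Unit root testing for functionals of linear processes. \textit{Econometric Theory} 22 (2006), 1-14.

\end{thebibliography}
\end{document}
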